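\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{Asymptotically tight online bounds for cardinality constrained \\ bin packing with item sizes at most $1/t$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\it cardinality constrained bin packing}, a bin may hold at most $k$ items, whose total size is at most $1$, and the number of bins is to be minimized. We study the online problem in the parametric case, where no item is larger than $\frac1t$ for an integer $t\geq2$. Epstein found the asymptotic ratio of First Fit for this case, which tends to $2+\frac1t$ as $k$ grows.

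We show how far this can be improved. For all $k>t\geq 2$, we find the best asymptotic competitive ratio of deterministic online algorithms up to an additive $O(\frac1k)$. For fixed $t$ and growing $k$, it tends to
\[
\max\Big\{\frac43\ ,\ \frac{2\sqrt t}{2\sqrt t-1}\Big\} ,
\]
which is approximately $1.54692$ for $t=2$, approximately $1.40583$ for $t=3$, and exactly $\frac43$ for every $t\geq4$. The limits are the same for randomized algorithms against an oblivious adversary. The limit is still $\frac43$ when sizes are bounded by $0.26$. Thus, unlike the ratio of First Fit, the best ratio for a size bound $\beta$ is not determined by $k$ and $\lfloor\frac1\beta\rfloor$.
\end{abstract}

\section{Introduction}
An input for cardinality constrained bin packing (CCBP) is a list of items with rational sizes in $[0,1]$. For a fixed integer $k\geq2$, a bin is a set of at most $k$ items whose total size, called its load, is at most $1$. One has to distribute the items among as few bins as possible. An online algorithm chooses the bin of an item before it sees the next item, and it never moves an item. The problem goes back to Krause, Shen, and Schwetman \cite{KSS75}, and its online version has received much attention \cite{BCKK04,Epstein06,BDE,DosaE18,BBDEL}. Epstein \cite{Epstein21} analyzed greedy algorithms for CCBP with bounded item sizes. Our subject is the best performance that any online algorithm can have on such inputs.

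\vspace{0.1cm}
\noindent{\bf Measures for online algorithms.}
We write $A(I)$ for the number of bins that algorithm $A$ uses for input $I$, and $OPT(I)$ for the minimum possible number. The asymptotic competitive ratio of $A$ is the infimum of the values $R$ for which there is a constant $C$ such that $A(I)\leq R\cdot OPT(I)+C$ for all $I$. The constant may depend on $k$ and on the size bound. For a randomized algorithm, $A(I)$ is replaced with its expectation, and the input does not depend on the random bits (the adversary is oblivious). All ratios in this paper are asymptotic.

\vspace{0.1cm}
\noindent{\bf The parametric case.}
Here all sizes are in $[0,\beta]$ for a known value $0<\beta\leq1$, and the standard choice is $\beta=\frac1t$ for an integer $t$. We let $\RR(k,\beta)$ be the infimum of the ratios of deterministic online algorithms, and we let $\RR_{rand}(k,\beta)\leq\RR(k,\beta)$ be the infimum for randomized ones. Both are non-decreasing in $\beta$. If $k\beta\leq1$, any $k$ items can share a bin, and both values are $1$. We therefore assume $k>t$.

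\vspace{0.1cm}
\noindent{\bf Notation.}
For a set of items $S$, let $s(S)$ be its total size, let $c(S)=\frac{|S|}k$, and let $L(S)=\max\{s(S),c(S)\}$. Every input satisfies $OPT(I)\geq L(I)$. We write $x^+=\max\{x,0\}$. For $x>0$, we let $\capa(x)=\min\{k,\lfloor\frac1x\rfloor\}$ be the number of items of size $x$ that fit into an empty bin.

\vspace{0.1cm}
\noindent{\bf Earlier work and known techniques.}
Without a size bound, the ratio of First Fit (FF) for CCBP is known for every $k$, and it tends to $2.7$ \cite{KSS75,DosaE18}. Babel et al.\ \cite{BCKK04} designed an algorithm of ratio $2$ (see also \cite{BDE}). Balogh et al.\ \cite{BBDEL} proved that $\RR(k,1)\geq\frac{2k}{k+1}$, so $\RR(k,1)$ tends to $2$. Their input has items of sizes very close to $1$, and their argument is for deterministic algorithms.

For $\beta\in(\frac1{t+1},\frac1t]$ and $k\geq t\geq2$, Epstein \cite{Epstein21} proved that the ratio of FF is $1+\frac{(k-t)(t+1)}{kt}$. This exceeds $2$ for large $k$, however small the fixed value $\beta$ is. We are not aware of an earlier upper bound for a fixed $t\in\{2,3,4\}$ that stays bounded away from $2$ as $k$ grows. Lower bounds for parametric bin packing without cardinality constraints carry over to large $k$. They are approximately $1.39$ for $t=2$ and $1.29$ for $t=3$, and they tend to $1$ as $t$ grows \cite{Vliet92,BBG}.

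An item of size $x$ can be viewed as the vector $(x,\frac1k)$. Azar, Cohen, Fiat, and Roytman \cite{ACFR16} studied online packing of small vectors. In two dimensions, they obtained ratios arbitrarily close to $\frac43$ for sufficiently small vectors, and a lower bound of $\frac43$ that holds even if vectors may be split. This corresponds to letting both $k$ and $t$ grow.

The papers \cite{ACFR16} and \cite{BBDEL} are the closest to this one in their methods. The value $\frac43$, and the idea of leaving room in an unbalanced bin for items that are unbalanced in the other direction, should be credited to \cite{ACFR16}. The sequence of tiny items with a multiplicative gap that starts our lower bound is that of \cite{BBDEL}. Rounding sizes and reserving space in advance are standard devices, and so is replacing the decisions of an adaptive adversary with hidden coin tosses (see \cite{HS94} for online coloring).

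\vspace{0.1cm}
\noindent{\bf Organization and results.}
For integers $k>t\geq2$, define
\[
\rho(k,t)=\begin{cases}
\dfrac{2\sqrt t}{2\sqrt t-1} & \mbox{if } t\in\{2,3\} \mbox{ and } k\geq2t,\\[3mm]
\dfrac43 & \mbox{if } t\geq4 \mbox{ and } k\geq2t,\\[3mm]
\dfrac{k^2}{k^2-kt+t^2} & \mbox{if } k<2t .
\end{cases}
\]
In Section \ref{det} we prove that $\RR(k,\frac1t)=\rho(k,t)\pm O(\frac1k)$, where the hidden constant does not depend on $t$. The lower bound plays two threats against each other: bins with many tiny items run out of positions, while every bin with tiny items can be made to lose one item of size almost $\frac1t$. The upper bound reduces arbitrary inputs to inputs with two batches of identical items, and it holds even with $L(I)$ in place of $OPT(I)$. The limits for growing $k$ are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $t=2$ & $t=3$ & $t\geq4$\\ \hline
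First Fit \cite{Epstein21} & $\frac52$ & $\frac73$ & $2+\frac1t$\\ \hline
Upper bound of \cite{BCKK04} & $2$ & $2$ & $2$\\ \hline
Best possible (this paper) & $\frac{8+2\sqrt2}7\approx1.54692$ & $\frac{12+2\sqrt3}{11}\approx1.40583$ & $\frac43$\\ \hline
\end{tabular}
\end{center}

In Section \ref{more} we show that randomization changes none of these limits, nor the limit $2$ for $\beta=1$. We also extend the deterministic bounds to every $\beta\leq\frac14$, and we show that the limit is $\frac43$ for every fixed $\beta\leq0.26$. We do not determine the exact ratio for a fixed $k$, or the limit for $\beta>0.26$ when $\frac1\beta$ is not an integer.

\section{Deterministic online algorithms}\label{det}
This section is devoted to the following theorem.

\begin{theorem}\label{main}
For all integers $k>t\geq2$ with $k\geq4$,
\[
\rho(k,t)-\frac2k\ \leq\ \RR\Big(k,\frac1t\Big)\ \leq\ \frac{k}{k-3}\cdot\rho(k,t) \ .
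\]
In particular, $\lim_{k\to\infty}\RR(k,\frac1t)=\max\{\frac43,\frac{2\sqrt t}{2\sqrt t-1}\}$ for every $t\geq2$.
\end{theorem}

The proof has six lemmas. The first one collects numerical facts, the next two give the lower bound, and the last three give the upper bound. We write $\rho=\rho(k,t)$, and we use two further parameters:
\[
\begin{array}{lll}
\varphi=\max\{\frac14,\frac1{2\sqrt t}\}, & y=4\varphi(1-\varphi) & \mbox{ if } k\geq2t,\\[2mm]
\varphi=\frac tk(1-\frac tk), & y=1-\varphi & \mbox{ if } k<2t.
\end{array}
\]
In all cases $\rho=\frac1{1-\varphi}$ and $\frac34\leq y\leq1$. Informally, our algorithm packs about $yk$ very small items into a bin, and it leaves free space of about $\varphi$, on average, in bins of larger items. For $0<b\leq1$, let
\[
F(b)=\frac{y-(1-b)^2}{yb} \ .
\]

\begin{lemma}\label{facts}
Let $k>t\geq2$.
\begin{enumerate}
\item[(a)] We have $\rho y\geq1$, with equality if $t\geq4$ or $k<2t$.
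\item[(b)] If $k\geq2t$, then $1+\frac1{ty}\leq\rho$, with equality for $t\in\{2,3\}$.
\item[(c)] We have $F(b)\leq\rho$ for $\frac tk\leq b\leq1$, and $F(\frac hk)\geq\rho-\frac1k$ for some integer $h$ with $t\leq h<k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\geq2t$. Part (a) follows from $\rho y=4\varphi$, and part (b) follows from $\rho-1=\frac{4\varphi^2}y$. Let $u=1-2\varphi\in(0,\frac12]$. Then $y=1-u^2$ and $\rho y=2-2u$, which gives
\[
F(b)=\rho-\frac{(b-u)^2}{yb}\leq\rho \ .
\]
Take $h=\lceil uk\rceil<k$. For $t\geq4$ we have $u=\frac12$, so $h\geq t$. For $t\in\{2,3\}$ we have $uk\geq2t-2\sqrt t>t-1$, so again $h\geq t$. For $b=\frac hk$ we get $(b-u)^2\leq\frac1{k^2}$ and $yb\geq\frac{ty}k\geq\frac1k$, proving (c).

Let $k<2t$. Part (a) is immediate. Let $b_0=\frac tk>\frac12$. We have $yF(b)=2-b-\frac{1-y}b$ and $1-y=b_0(1-b_0)\leq b_0^2$. Thus, $F$ is non-increasing for $b\geq b_0$, and $F(b_0)=\frac1y=\rho$. We take $h=t$.
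\end{proof}

We now describe the inputs of the lower bound, in a form that will also serve for randomized algorithms. Here we allow any $k>t\geq1$. Let $n$ be a large multiple of $k!$. Every input starts with $n$ {\it tiny} items. After the $i$th one is packed, it receives a label $\lambda_i\in\{0,1\}$, and it is called {\it marked} if $\lambda_i=1$. The rule for choosing the labels is specified later. The sizes are defined by binary search, as in \cite{BBDEL}. For $1\leq i\leq n+1$, let
\[
e_i=2^{n+1}+\sum_{j<i}(2\lambda_j-1)\cdot2^{n-j}\ \geq\ 3 \ .
\]
The $i$th tiny item has size $k^{-e_i}$, which depends only on the labels of earlier items. Let $\delta=k^{-e_{n+1}}$. Since $\sum_{i<j\leq n}2^{n-j}=2^{n-i}-1$, we have $e_{n+1}\geq e_i+1$ if $\lambda_i=1$, and $e_{n+1}\leq e_i-1$ if $\lambda_i=0$. Thus, marked items are larger than $\delta$, and unmarked tiny items have sizes of at most $\frac\delta k$. Neither $\delta$ nor the size of a tiny item exceeds $\frac1{k^3}$.

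Consider the packing of an online algorithm after the tiny items. A bin is {\it spoiled} if it has a marked item. Let $m$ be the number of spoiled bins, let $U$ be the number of tiny items in the other bins, and let $d$ be the number of marked items. Let $r=\frac kn\cdot\E[m]$. Expectations can be ignored when nothing is random.

\begin{lemma}\label{inputs}
Let $k>t\geq1$, and let $A$ be an online algorithm such that $\E[A(I)]\leq R\cdot OPT(I)+C$ for every input with sizes at most $\frac1t$. Assume that $A$ is deterministic, or that the labels are independent of its random bits. Let $t\leq h<k$ be an integer, and let $b=\frac hk$. Then, up to additive terms of $O(\frac1n)$,
\begin{align}
R&\geq r \ ,\label{lb0}\\
R&\geq\frac{1-(1-b)^2r}b-\frac{1-b}b\cdot\frac{\E[U]}n \ ,\label{lb1}\\
R&\geq1+\frac rt\Big(1-\frac tk\Big)-\frac{\E[d]}{tn} \ .\label{lb2}
\end{align}
\end{lemma}
\begin{proof}
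We use three inputs, which the algorithm cannot distinguish while it packs the tiny items. The input $I_0$ has no further items. It satisfies $OPT(I_0)=\frac nk$ and $A(I_0)\geq m$.

The input $I_1$ continues with $\frac{hn}{k-h}$ items of size $\frac{1-k^{-2}}h$. Any $h$ of them fit into a bin with any $k-h$ tiny items, so $OPT(I_1)\leq\frac n{k-h}$. No bin can have $h+1$ of the new items, since $h+1<k^2$. The spoiled bins already contain $n-U$ items, so together they receive at most $km-n+U$ new items. Therefore $h(A(I_1)-m)+km-n+U\geq\frac{hn}{k-h}$, that is,
\[
A(I_1)\geq\frac n{k-h}+\frac{n-U-(k-h)m}h=\frac n{k-h}\cdot\frac1b\Big(1-(1-b)^2\cdot\frac{km}n-(1-b)\cdot\frac Un\Big) \ .
\]

For $I_2$, let $M=\frac n{k-t}$ and $D=\lceil\frac d{k-t}\rceil\leq M$. The input continues with $tM-D$ items of size $\frac{1-\delta}t$. An offline solution splits the tiny items into $M$ bins with $k-t$ items each, such that all marked items are in the first $D$ bins. Each of these $D$ bins receives $t-1$ new items. Every other bin has load at most $\delta$, and it receives $t$ new items. Thus, $OPT(I_2)\leq M$. For the algorithm, no bin can have $t+1$ new items, and no spoiled bin can have $t$ of them. Therefore $t\cdot A(I_2)-m\geq tM-D$, and
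\[
A(I_2)\geq M\Big(1+\frac{(k-t)m}{tn}-\frac d{tn}\Big)-1 \ .
\]

By the assumption on the labels, the guarantee of $A$ holds for each of the three inputs, also on average over the labels. Taking expectations and dividing by $\frac nk$, $\frac n{k-h}$, and $M$, respectively, gives the three inequalities.
\end{proof}

In the applications of this lemma we omit the terms $O(\frac1n)$, since $n$ can be arbitrarily large.

\begin{lemma}\label{lower}
For $k>t\geq2$ it holds that $\RR(k,\frac1t)\geq\rho-\frac2k$.
\end{lemma}
\begin{proof}
Given a deterministic algorithm, mark a tiny item exactly when it is packed into an empty bin. Then $U=0$ and $\frac dn=\frac mn=\frac rk$. Let $h$ be the integer of Lemma \ref{facts}(c).

If $r\leq\frac1y$, then (\ref{lb1}) gives $R\geq F(\frac hk)\geq\rho-\frac1k$. Assume that $r>\frac1y$. If $t\geq4$ or $k<2t$, then (\ref{lb0}) and Lemma \ref{facts}(a) give $R\geq\rho$. Otherwise $t\in\{2,3\}$ and $k\geq2t$, and by (\ref{lb2}) and Lemma \ref{facts}(b),
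\[
R\geq1+\frac1{ty}\Big(1-\frac{t+1}k\Big)=\rho-\frac{(\rho-1)(t+1)}k=\rho-\frac{t+1}{(2\sqrt t-1)k}\geq\rho-\frac2k \ .
\]
Thus, the bound holds in all cases.
\end{proof}

We turn to the upper bound. A size $x\in(0,\beta]$ is {\it light} if $x<\frac1k$, and it is {\it heavy} if $x>\frac1k$. A light size and a heavy size are called {\it opposite}. A {\it plan} for $x$ is a random variable $J$ with values in $\{1,\ldots,\capa(x)\}$, and we denote its mean by $\mu$. It describes a packing of many items of size $x$, in which a fraction $\Pr[J=j]$ of the bins have $j$ items. The algorithm itself will be deterministic.

Let $z$ be opposite to $x$. There is a unique pair of numbers $\nu,V>0$ such that
\begin{equation}\label{balance}
V=\frac{\mu+\nu}k=\mu x+\nu z \ .
\end{equation}
That is, adding $\nu$ items of size $z$ per bin of the plan makes the two lower bounds $c$ and $s$ equal. A bin with $j$ items of size $x$ has room for
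\[
g(j)=\min\Big\{k-j\ ,\ \Big\lfloor\frac{1-jx}z\Big\rfloor\Big\}
\]
items of size $z$. The remaining items need new bins, so we let
\[
B=1+\frac{\nu-\E[g(J)]}{\capa(z)} \ .
\]
The plan is {\it $R$-good} if it satisfies the following two conditions.
\begin{enumerate}
\item[(G1)] $R\cdot\mu\cdot\max\{x,\frac1k\}\geq1$.
\item[(G2)] $B\leq RV$ for every $z\in(0,\beta]$ that is opposite to $x$.
\end{enumerate}
By (\ref{balance}), condition (G1) implies that $RV\geq1$. The next lemma shows that these conditions, which concern only two sizes at a time, suffice for arbitrary inputs.

\begin{lemma}\label{reduction}
Assume that every light or heavy size in $(0,\beta]$ has an $R$-good plan. For every $R'>R$, there are a deterministic online algorithm $A$ and a constant $C$ such that $A(I)\leq R'\cdot L(I)+C$ for every input with sizes at most $\beta$.
\end{lemma}
\begin{proof}
Fix $\eps>0$ such that $(R+\eps)(1+\eps)\leq R'$, and an integer $Q\geq\frac k\eps$. Every size is rounded up to the nearest member of $X=\{\frac{i\beta}Q:1\leq i\leq Q\}$. The total size grows by at most $\frac{|I|}Q\leq\eps\cdot c(I)$, so the rounded input $I'$ satisfies $L(I')\leq(1+\eps)L(I)$.

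The algorithm reserves {\it slots} in its bins. A slot has a size in $X$, and it can receive one item of this rounded size. A bin always has at most $k$ slots, of total size at most $1$. We use $s$, $c$, and $L$ for sets of slots as well. The bins are arranged in groups. Let $N$ be a large integer; the terms $O(1)$ below do not depend on $N$.

An {\it open group} for a light or heavy size $x\in X$ has $N$ bins with slots of size $x$. For every $j$, the number of its bins with $j$ slots is $N\cdot\Pr[J=j]$, rounded up or down, where $J$ is the plan for $x$. The group has $N\mu+O(1)$ slots.

Such a group is {\it closed with} an opposite size $z\in X$ by adding $\lceil N\nu\rceil$ slots of size $z$. As many of them as possible are placed in the $N$ bins, which have room for $N\cdot\E[g(J)]+O(1)$ of them. The others are placed in new bins, $\capa(z)$ per bin (except for the last one), and these bins join the group. By (G1) and (G2), the number of bins of the closed group $G$ is at most
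\[
N\cdot\max\{1,B\}+O(1)\leq NRV+O(1) \ .
\]
By (\ref{balance}), both $s(G)$ and $c(G)$ are $NV+O(1)$. A single bin with $k$ slots of size $\frac1k$ is also regarded as a closed group.

Since $X$ is finite, we can fix $N$ such that the number of bins of any group $G$ is at most
\begin{itemize}
\item $(R+\eps)\cdot\min\{s(G),c(G)\}$, if $G$ is closed;
\item $(R+\eps)\cdot c(G)$, if $G$ is an open group for a light size;
\item $(R+\eps)\cdot s(G)$, if $G$ is an open group for a heavy size.
\end{itemize}
The last two bounds follow from (G1).

An item of rounded size $x$ is packed into an empty slot of size $x$. If there is no such slot, the algorithm first creates slots as follows. If $x=\frac1k$, it creates a bin with $k$ slots of this size. Otherwise, if there is an open group for a size opposite to $x$, it closes one such group with $x$. If there is no such group, it creates an open group for $x$.

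By this rule, open groups for opposite sizes never exist at the same time. Let $S$ be the set of all slots at termination. If no open group is for a heavy size, there are at most $(R+\eps)\cdot c(S)$ bins. Otherwise, no open group is for a light size, and there are at most $(R+\eps)\cdot s(S)$ bins. Slots of a given size are created only when all earlier slots of this size are occupied. Thus, the number of empty slots is at most a constant $C_0$ that does not depend on the input, and
\[
A(I)\leq(R+\eps)L(S)\leq(R+\eps)(L(I')+C_0)\leq R'\cdot L(I)+(R+\eps)C_0 \ ,
\]
as required.
\end{proof}

It remains to find good plans. In the next two lemmas, $k>t\geq2$, $k\geq4$, and $\beta=\frac1t$. We let $\sigma=\frac{3k}{3k-8}$ and $R=\sigma\rho$. Since $y\geq\frac34$, we have
\begin{equation}\label{sigma}
y-\frac2k\geq\frac y\sigma \ .
\end{equation}

\begin{lemma}\label{light}
Every light size has an $R$-good plan.
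\end{lemma}
\begin{proof}
Let $x$ be light, and let $a=kx\in(0,1)$. The plan is the constant $j=\lfloor yk\rfloor-1$, where $2\leq j<k$. Let $\eta=\frac jk$. By (\ref{sigma}),
\begin{equation}\label{eta}
\frac y\sigma\leq\eta\leq y-\frac1k \ .
\end{equation}
Condition (G1) holds since $R\eta\geq\rho y\geq1$. Let $z$ be heavy, let $h=\capa(z)=\lfloor\frac1z\rfloor$, and let $b=\frac hk$. We have $t\leq h<k$. There are two cases, according to the constraint that determines $g(j)$.

\smallskip
\noindent{\it Case 1: $g(j)=k-j$.} Since $\nu=kV-j$, we have $B=1+\frac{V-1}b$, and therefore $\frac BV=\frac1b(1-\frac{1-b}V)$. By (\ref{balance}), $V(kz-1)=j(z-x)$. Using $h\leq\frac1z<h+1\leq k$ and $hx=ab$, we get
\[
\frac1V=\frac{k-1/z}{j(1-x/z)}\geq\frac{1-b-1/k}{\eta(1-ab)} \ .
\]
Since $1-b\leq1-ab$ and $\eta+\frac1k\leq y$, it follows that
\begin{equation}\label{case1}
\frac BV\leq\frac1{\eta b}\Big(\eta+\frac1k-\frac{(1-b)^2}{1-ab}\Big)\leq\frac1{\eta b}\Big(y-\frac{(1-b)^2}{1-ab}\Big) \ .
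\end{equation}
The last expression is at most $\frac y\eta F(b)$, which is at most $\sigma\rho$ by (\ref{eta}) and Lemma \ref{facts}(c).

\smallskip
\noindent{\it Case 2: $g(j)=\lfloor\frac{1-jx}z\rfloor$.} Since $\nu=\frac{V-jx}z$, we have $B\leq1+\frac1h+\frac{V-1}{hz}$, where $1\leq\frac1{hz}\leq1+\frac1h$. This gives $B\leq V+\frac1h$ if $V\leq1$, and $B\leq(1+\frac1h)V$ if $V\geq1$. As $V\geq\eta$ and $\eta\leq1$, in both situations
\begin{equation}\label{case2}
\frac BV\leq1+\frac1{h\eta} \ .
\end{equation}
If $k\geq2t$, this is at most $\sigma(1+\frac1{ty})\leq\sigma\rho$, by (\ref{eta}) and Lemma \ref{facts}(b). If $k<2t$, then $h\eta>\frac j2>\frac{3k-8}8$, so it is at most $1+\frac8{3k-8}=\sigma\leq R$.
\end{proof}

\begin{lemma}\label{heavy}
Every heavy size has an $R$-good plan.
\end{lemma}
\begin{proof}
Let $x$ be heavy. We first derive a sufficient condition for (G2), for any plan $J$ that satisfies (G1). Let $\ell=Jx$ be the load of a bin of the plan. For a light size $z$, let $a=kz\in(0,1)$ and $\gamma=1-\frac zx\in(0,1)$. By (\ref{balance}), $(1-a)V=\mu(x-z)=\gamma\,\E[\ell]$. Since $\capa(z)=k$ and $\nu=kV-\mu$, we have $B=V+\frac1k\E[k-J-g(J)]$. In addition,
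\[
k-J-g(J)\leq1+\Big(k-J-\frac{1-Jx}z\Big)^+=1+\frac ka(\gamma\ell-1+a)^+ \ .
\]
Thus, it is enough to prove that
\begin{equation}\label{star}
(1-a)\cdot\E[(\gamma\ell-1+a)^+]\leq(\rho-1)\cdot a\gamma\cdot\E[\ell] \ .
\end{equation}
Indeed, (\ref{star}) gives $B\leq\rho V+\frac1k$. By $RV\geq1$ and $R-\rho=\frac{8R}{3k}$, this is at most $(\rho+\frac Rk)V\leq RV$.

\smallskip
\noindent{\it Case 1: $k\geq2t$.} Let $\mu=\frac{1-\varphi}x\geq1$, and let $J$ take the values $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$, with mean $\mu$. Since $\varphi\geq\frac1{2\sqrt t}\geq\frac1{t+1}$, we have $x\lfloor\frac1x\rfloor>\frac t{t+1}\geq1-\varphi$. Hence $\lceil\mu\rceil\leq\lfloor\frac1x\rfloor=\capa(x)$, and $J$ is a plan. Condition (G1) holds since $\E[\ell]=1-\varphi=\frac1\rho$.

Let $f=1-\ell$ be the free space, so $\E[f]=\varphi=(\rho-1)\E[\ell]$. Since $(\gamma\ell-1+a)^+\leq\gamma(a-f)^+$, inequality (\ref{star}) follows from
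\begin{equation}\label{free}
(1-a)\cdot\E[(a-f)^+]\leq a\varphi \ .
\end{equation}
The variable $f$ equals $f_0=1-\lceil\mu\rceil x\in[0,\varphi]$ with probability $\pi=1-\frac{\varphi-f_0}x$, and otherwise it equals $f_0+x$. Therefore $\E[(a-f)^+]$ is one of the numbers $0$, $a-\varphi$, and $\pi(a-f_0)$. For the first number, (\ref{free}) is trivial. For the second one, it is equivalent to $a(1-a)\leq\varphi$, which holds as $\varphi\geq\frac14$. For the third one, let $w=1-\sqrt{f_0}\in[0,1]$. We have
\[
\frac{(1-a)(a-f_0)}a=1+f_0-a-\frac{f_0}a\leq w^2 \ ,
\]
so it is left to show that
\begin{equation}\label{pw}
\pi w^2\leq\varphi \ .
\end{equation}
Let $\theta=4\varphi-1\geq0$. Using $x\leq\frac1t\leq4\varphi^2$ and $\frac1\varphi\leq4$, we get
\[
4\varphi\cdot\pi w^2\leq\Big(4\varphi-1+\frac{f_0}\varphi\Big)w^2\leq\theta w^2+4w^2(1-w)^2 \ .
\]
If $w^2\leq\frac12$, the last expression is at most $\frac\theta2+\frac14\leq\frac{(1+\theta)^2}4$. Otherwise $w>\frac35$, so $4(1-w)\leq1+w$, and the expression is at most $w^2(1+\theta-w^2)\leq\frac{(1+\theta)^2}4$. Since $\frac{(1+\theta)^2}4=4\varphi^2$, this proves (\ref{pw}).

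\smallskip
\noindent{\it Case 2: $k<2t$.} Here $y=\frac1\rho$ and $x<\frac2k$. The plan is the constant $J=\lfloor\frac yx\rfloor\geq1$. Its load satisfies $y-\frac2k<\ell\leq y$, so (G1) follows from (\ref{sigma}). After (\ref{star}) is divided by $\ell$, its left hand side is non-decreasing in $\ell$, and its right hand side does not depend on $\ell$. It is therefore sufficient to prove it for $\ell=y$, where it is equivalent to
\[
\gamma(y-a)\leq(1-a)^2 \ .
\]
This is clear for $a\geq y$, so let $a<y$. With $b_0=\frac tk\in(\frac12,1)$, we have $\gamma=1-\frac a{kx}\leq1-ab_0$ and $y=1-b_0(1-b_0)$. Thus,
\[
\gamma(y-a)-(1-a)^2\leq(1-ab_0)(y-a)-(1-a)^2=(1-b_0)\big(a(1-a)-b_0(1-ab_0)\big) \ .
\]
The function $b(1-ab)$ is concave in $b$. Its values at $b=\frac12$ and $b=1$ are $\frac12-\frac a4$ and $1-a$, and both are at least $a(1-a)$. Hence the right hand side is not positive.
\end{proof}

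Since $\sigma<\frac k{k-3}$, Lemmas \ref{reduction}, \ref{light}, and \ref{heavy} give the upper bound of Theorem \ref{main}. Together with Lemma \ref{lower}, this proves the theorem.

\section{Randomization and other size bounds}\label{more}
For $t\in\{2,3\}$, the proof of Lemma \ref{lower} relies on seeing which items open new bins. One may hope that a randomized algorithm can keep its bins unspoiled. We show that random labels are almost as effective as adaptive ones, because an item has to be packed before its label affects the input.

\begin{theorem}\label{random}
Let $k>t\geq2$. If $t\geq4$ or $k<2t$, then $\RR_{rand}(k,\frac1t)\geq\rho(k,t)-\frac1k$, and otherwise $\RR_{rand}(k,\frac1t)\geq\rho(k,t)-\frac4{\sqrt k}$. In addition, $\RR_{rand}(k,1)\geq2-3k^{-1/3}$. Consequently, for every integer $t\geq1$,
\[
\lim_{k\to\infty}\RR_{rand}\Big(k,\frac1t\Big)=\lim_{k\to\infty}\RR\Big(k,\frac1t\Big)=\max\Big\{\frac43\ ,\ \frac{2\sqrt t}{2\sqrt t-1}\Big\} \ .
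\]
\end{theorem}
\begin{proof}
We apply Lemma \ref{inputs}. If $t\geq4$ or $k<2t$, mark all tiny items, so that $U=0$, and take $h$ from Lemma \ref{facts}(c). If $r\leq\frac1y$, then (\ref{lb1}) gives $R\geq\rho-\frac1k$. Otherwise, (\ref{lb0}) gives $R\geq\frac1y=\rho$.

In the other cases, mark every tiny item independently with probability $p$, so $\E[d]=pn$. Let $Z_i=1$ if the $i$th tiny item is packed into a bin (possibly an empty one) that has no earlier marked item, and let $Z_i=0$ otherwise. The value $Z_i$ is determined by $\lambda_1,\ldots,\lambda_{i-1}$ and the random bits of the algorithm, so it is independent of $\lambda_i$. Counting every spoiled bin by its first marked item gives $m=\sum_iZ_i\lambda_i$. We also have $U\leq\sum_iZ_i$. Thus, $\E[m]=p\sum_i\E[Z_i]\geq p\cdot\E[U]$, that is,
\begin{equation}\label{unspoiled}
\frac{\E[U]}n\leq\frac r{pk} \ .
\end{equation}

Let $t\in\{2,3\}$ and $k\geq2t$. Take $p=\frac1{\sqrt k}$, and take $h=\lceil uk\rceil$ as in the proof of Lemma \ref{facts}, where $u=1-\frac1{\sqrt t}$ and $y=1-u^2$. Then $b\geq u$, and $\frac{1-b}{by}\leq\frac1{u(1+u)}<3$. If $r\leq\frac1y$, then (\ref{lb1}) and (\ref{unspoiled}) give $R\geq\rho-\frac1k-\frac3{\sqrt k}$. If $r>\frac1y$, then (\ref{lb2}) and Lemma \ref{facts}(b) give $R\geq\rho-\frac1{yk}-\frac1{t\sqrt k}$. Both values are at least $\rho-\frac4{\sqrt k}$.

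Let $t=1$. The claim is trivial for $k\leq27$, so assume that $k>27$. Take $p=k^{-1/3}$ and $h=\lceil k^{2/3}\rceil<k$, so that $p\leq b\leq2p$. If $r\leq1$, then (\ref{lb1}) and (\ref{unspoiled}) give $R\geq2-b-\frac1{bpk}\geq2-3p$. If $r>1$, then (\ref{lb2}) gives $R\geq2-\frac1k-p\geq2-3p$.

The limits follow from Theorem \ref{main} for $t\geq2$. For $t=1$, they follow from the bound $\RR(k,1)\leq2$, which holds for every $k$ \cite{BCKK04}.
\end{proof}

Finally, we consider values of $\beta$ for which $\frac1\beta$ is not an integer. The ratio of FF and the price of clustering found in \cite{Epstein21} depend on $\beta$ only through $\lfloor\frac1\beta\rfloor$. For the best online ratio, this remains true up to $O(\frac1k)$ when $\beta\leq\frac14$. It fails for $\lfloor\frac1\beta\rfloor=3$, where the limit is $\frac43$ for $\beta=0.26$, and it is above $1.4$ for $\beta=\frac13$.

\begin{theorem}\label{otherbeta}
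If $\beta\leq\frac14$ and $k>t=\lfloor\frac1\beta\rfloor$, then $\rho(k,t)-\frac4k\leq\RR(k,\beta)\leq\frac k{k-3}\cdot\rho(k,t)$. For $k\geq8$ it holds that $\RR(k,0.26)\leq\frac k{k-3}\cdot\frac43$. Consequently, $\lim_{k\to\infty}\RR(k,\beta)=\frac43$ for every fixed $\beta\in(0,0.26]$.
\end{theorem}
\begin{proof}
For the first claim, we use $\RR(k,\frac1{t+1})\leq\RR(k,\beta)\leq\RR(k,\frac1t)$ and Theorem \ref{main}. If $t+1=k$, we let $\rho(k,k)=1$, which corresponds to $\varphi=0$. For $t\geq4$, replacing $t$ with $t+1$ decreases $\varphi\in[0,\frac14]$ by at most $\frac1k$, and so it decreases $\rho=\frac1{1-\varphi}$ by at most $\frac{16}{9k}<\frac2k$. The claim follows.

For the second claim, let $\beta=0.26$, $\varphi=\frac14$, $\rho=\frac43$, and $R=\sigma\rho$. Note that $\frac1R=\frac34-\frac2k$. By Lemma \ref{reduction}, it is sufficient to find $R$-good plans.

\smallskip
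\noindent{\it Heavy sizes.} For $x\leq\frac14$ we use Lemma \ref{heavy} with $t=4$. For $\frac14<x\leq\beta$, we define the plan as in Case 1 of that lemma. It has $\mu=\frac3{4x}\in(2,3)$ and $\capa(x)=3$, and only (\ref{pw}) requires a new proof. Let $v=\sqrt{f_0}=\sqrt{1-3x}$. Then $\pi=\mu-2=\frac{1+8v^2}{4(1-v^2)}$, and by $4v(1-v)\leq1$,
\[
\pi w^2=\frac{(1+8v^2)(1-v)}{4(1+v)}=\frac{1-v+2v\cdot4v(1-v)}{4(1+v)}\leq\frac14 \ .
\]

\smallskip
\noindent{\it Light sizes.} Let $x$ be light, and let $a=kx$. The difficulty is that for some initial loads, items larger than $\frac14$ cannot raise the load to $\frac34$. These loads are in the intervals $(1-i\beta,1-\frac i4)$ for $i=1,2,3$, that is,
\[
(0.74,0.75),\qquad(0.48,0.5),\qquad(0.22,0.25) \ .
\]
If $\frac{3a}4$ is in one of these intervals, call $a$ {\it exceptional}, and let $\ell_a$ be the right endpoint of that interval. Otherwise, let $\ell_a=\frac{3a}4$. Thus, $\ell_a$ is in none of the intervals. Let $y_a=\frac{\ell_a}a$. If $a$ is not exceptional, then $y_a=\frac34$. If it is exceptional, then $a>\frac{22}{75}$ and $\frac34<y_a<\frac{75}{88}$.

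We use the plan of Lemma \ref{light} with $y_a$ instead of $y$, that is, $j=\lfloor y_ak\rfloor-1$, and we keep the notation of its proof. Condition (G1) and inequalities (\ref{eta}), (\ref{case1}), and (\ref{case2}) hold with $y_a$ instead of $y$, by the same calculations. Let $z$ be heavy, so $h\geq3$.

In Case 1, by (\ref{eta}) and (\ref{case1}), it is enough to show that $y_a-\frac{(1-b)^2}{1-ab}\leq\frac43y_ab$, or equivalently,
\[
y_a(1-ab)\Big(1-\frac{4b}3\Big)\leq(1-b)^2 \ .
\]
This is clear for $b\geq\frac34$, so let $b<\frac34$. If $a$ is not exceptional, the left hand side is at most $\frac34-b\leq(1-b)^2$. If $a$ is exceptional, then $y_a(1-ab)\leq\frac{75}{88}-\frac b4$, and
\[
(1-b)^2-\Big(\frac{75}{88}-\frac b4\Big)\Big(1-\frac{4b}3\Big)=\frac23b^2-\frac{27}{44}b+\frac{13}{88}>0 \ ,
\]
since the discriminant is $\frac{729}{1936}-\frac{13}{33}<0$.

In Case 2, if $h\geq4$, then (\ref{case2}) gives $\frac BV\leq\sigma(1+\frac1{4y_a})\leq R$. We are left with $h=3$, that is, $\frac14<z\leq\beta$. Let $q=\lfloor\frac{1-\ell_a}z\rfloor\leq3$. We claim that $\ell_a+qz\geq\frac34$. This is clear if $q=3$. If $q\leq2$, then $\ell_a>1-(q+1)\beta$, and since $\ell_a$ avoids the three intervals, $\ell_a\geq1-\frac{q+1}4$. The claim now follows from $z>\frac14$.

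We have $\ell_a-\frac2k\leq jx\leq\ell_a$, so $g(j)\geq q$. The load $T=jx+g(j)z$ therefore satisfies $T\geq\frac34-\frac2k=\frac1R$, and by (\ref{balance}), $B=1+\frac{V-T}{3z}$. If $V\leq T$, then $B\leq1\leq RV$. Otherwise, since $\frac1{3z}<\frac43\leq R$, we get $B\leq RT+R(V-T)=RV$. This proves (G2) and the second claim.

For a fixed $\beta\leq0.26$, choose an integer $t\geq\max\{4,\frac1\beta\}$. Then $\RR(k,\frac1t)\leq\RR(k,\beta)\leq\RR(k,0.26)$, and the limit follows from Theorem \ref{main} and the second claim.
\end{proof}

\end{document}
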